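# Sharp limits on the stability of algorithms for variational inequalities with uniformly continuous monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider monotone operators with a prescribed concave, non-Lipschitz modulus of continuity $\omega$ on the unit ball of an infinite-dimensional separable Hilbert space. We ask how far the output of a method for the associated variational inequality can move, in the worst case over this class, when a vector of norm $\delta$ is added to the operator. The methods considered are all randomized methods with a bounded expected number of evaluations, and all terminating coordinate-free methods. Among those whose output moves by $O(\omega^{[k]}(\delta))$ as $\delta\to0$, where $\omega^{[k]}$ is the $k$-th iterate of $\omega$, the least worst-case Minty gap lies between $r\omega(r)/100$ and $2r\omega(r)$, with $r=(k+2)^{-1/2}$. The lower bound does not depend on the number of evaluations. For $\nu$-Hölder operators, $0<\nu<1$, the best Hölder exponent of such a method at accuracy $\varepsilon$ is therefore $\nu^{\Theta(\varepsilon^{-2/(1+\nu)})}$. An example shows that neither the restriction on the method nor the infinite dimension can be dropped.

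**Keywords** Monotone mappings · Uniform continuity · Stability · Lower bounds · Extragradient method · Hilbert spaces

**Mathematics Subject Classification (2020)** 47H05 · 47J20 · 65K15 · 68Q17

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. An operator $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The variational inequality VI$(A,C)$ asks for a point $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.$$
We denote its solution set by $\Gamma$.

Korpelevich's extragradient method [8] and its strongly convergent variants, such as [9], assume that $A$ is Lipschitz continuous. Shehu and Iyiola [13] removed this assumption by combining Halpern's iteration with a line search of Iusem–Svaiter type [6]. Their first result is the following.

**Theorem 1.1** ([13, Theorem 3.3]) *Let $A:C\to C$ be monotone and uniformly continuous on bounded sets. Let $S:C\to C$ be quasi-nonexpansive, with $I-S$ demiclosed at zero and $\operatorname{Fix}S\cap\Gamma\neq\emptyset$. Run Algorithm 3.1 of [13] from $x_1$ with initial trial step at most one. Suppose that the anchoring weights tend to zero and have divergent sum, and that the averaging weights stay in a compact subinterval of $(0,1)$. Then the iterates converge in norm to $P_{\operatorname{Fix}S\cap\Gamma}\,x_1$.*

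Thus convergence survives the passage from Lipschitz to uniformly continuous operators. Perturbed methods are named in [13] as a subject for further work. This raises the question whether stability also survives, if necessary after the algorithm has been redesigned.

We study the simplest perturbation, $A\mapsto A+b$ with $b\in H$, in the case where $S=I$ and $C$ is the unit ball. The problem itself is no obstacle: the solution of VI$(A+b+\varepsilon I,C)$ is an $O(\varepsilon)$-approximate solution of VI$(A+b,C)$, and it is $1/\varepsilon$-Lipschitz in $b$.

The closest earlier results that we know concern Lipschitz operators or discontinuous ones. For smooth convex-concave problems, Zhang et al. [16] give methods of accuracy $\varepsilon$ whose outputs move by $O(\delta/\varepsilon)$ under small gradient errors of size $\delta$. Gorbunov et al. [5] show that the extragradient map need not be nonexpansive, and Attia and Koren [2] show that Nesterov's method amplifies perturbations exponentially. Both of these methods are still Lipschitz stable after any fixed number of steps. Bassily et al. [3] determine the instability of gradient descent on nonsmooth convex functions. Ahn et al. [1] prove reproducibility lower bounds for a class of first-order iterations on smooth and nonsmooth convex functions.

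In this paper we determine the possible stability for every concave non-Lipschitz modulus $\omega$, on the unit ball of an infinite-dimensional separable space. We treat randomized methods with a bounded expected number of evaluations, and coordinate-free methods with no such bound. For these methods, worst-case stability of order $\omega^{[k]}$ is compatible with accuracy of order
$$(k+2)^{-1/2}\,\omega\big((k+2)^{-1/2}\big)$$
and with no better order (Theorems 3.4 and 3.7). In particular, a Lipschitz stable method of either kind cannot guarantee a gap below $\omega(1)/200$, however many evaluations it uses. This obstruction occurs neither for Lipschitz operators nor in finite dimension. It needs both features of the setting of [13].

Section 2 contains the definitions and some standard facts. The lower and upper bounds are proved in Section 3. Section 4 gives an example on the role of the hypotheses, and Section 5 discusses the scope of the results.

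## 2 Preliminaries

From now on $H$ is separable and $C$ is its closed unit ball.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *non-Lipschitz* if $\omega(h)/h\to\infty$ as $h\downarrow0$. Put $\omega^{[0]}(h)=h$ and $\omega^{[k+1]}=\omega\circ\omega^{[k]}$. These iterates are again moduli. Concavity gives
$$\min\{1,c\}\,\omega(h)\le\omega(ch)\le\max\{1,c\}\,\omega(h),\qquad c,h\ge0.\tag{2.1}$$

Let $\mathcal M_\omega$ be the class of monotone operators $A:C\to H$ satisfying $\|Ax-Ay\|\le\omega(\|x-y\|)$. It is invariant under the addition of constant vectors. We measure accuracy by the *Minty gap*
$$\operatorname{gap}_A(x)=\sup_{y\in C}\langle Ay,x-y\rangle,$$
which is a nonnegative convex function of $x\in C$.

A *method* $\Phi$ generates points $y_1,y_2,\ldots\in C$. The point $y_i$ is a measurable function of a random seed and of $(Ay_1,\ldots,Ay_{i-1})\in H^{i-1}$. From the same information the method decides, measurably, whether to evaluate $A$ at $y_i$ or to stop and return $\Phi(A)=y_i$. It must stop on every $A\in\mathcal M_\omega$. The evaluated points and the output together form the *run*. Set
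$$\operatorname{err}(\Phi)=\sup_{A\in\mathcal M_\omega}\mathbb E\operatorname{gap}_A(\Phi(A)),\qquad
\Omega_\Phi(\delta)=\sup_{A\in\mathcal M_\omega,\ \|b\|\le\delta}\mathbb E\|\Phi(A+b)-\Phi(A)\|.$$
In the definition of $\Omega_\Phi$ both runs use the same seed.

We call a method

- *bounded* if its expected number of evaluations is bounded on $\mathcal M_\omega$;
- *coordinate-free* if it is deterministic, each $y_i$ is a linear combination of $Ay_1,\ldots,Ay_{i-1}$, and the coefficients and the stopping decision depend only on the inner products of these vectors.

Take $x_1=0$, $S=I$ and an initial trial step at most one in either algorithm of [13]. Stopping after a given number of iterations, or at an exact solution, gives a coordinate-free method.

**Lemma 2.1** (see [7, Chapter III]) *For $A\in\mathcal M_\omega$, the set $\Gamma$ is nonempty and equals $\{x\in C:\operatorname{gap}_A(x)=0\}$. If $A$ is $\mu$-strongly monotone, then VI$(A+b,C)$ has a unique solution, which is $1/\mu$-Lipschitz in $b$.*

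**Lemma 2.2** (McShane [10]) *A real $L$-Lipschitz function on a subset of $H$ has an $L$-Lipschitz extension to $H$. If its values lie in a closed interval, the extension can be chosen with values in that interval.*

A *frame* will mean an orthonormal system $W=(e_0,e_1,\ldots,e_M)$. The next facts follow from the invariance of Haar measure.

**Lemma 2.3** *Let $W$ be a uniformly random frame in a $d$-dimensional subspace of $H$, where $d>M$.*

(i) *Multiplying $W$ on the right by a fixed orthogonal matrix preserves its law.*

(ii) *Let $1\le i\le M$, and let $y\in C$ be a function of $e_1,\ldots,e_{i-1}$ and of an independent seed. Then $\mathbb E\langle y,e_l\rangle^2\le1/(d-M)$ for $l=0$ and for $l\ge i$.*

For two given arguments, $\Delta f$ denotes the difference of the corresponding values of $f$.

## 3 Main result

Fix an integer $k\ge0$ and put
$$n=k+2,\qquad r=n^{-1/2},\qquad\gamma=\frac{\omega(r)}4,\qquad\theta=\frac{r\omega(r)}{4000},\qquad\tau=\frac r{8n}.$$
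In Sections 3.1–3.3, $H$ is infinite-dimensional and $\omega$ is non-Lipschitz.

We first construct an operator whose approximate solutions all have a large $n$-th coordinate. We then show that, on the points a method visits, this operator and a mirror image of it coincide with $B+b$ and $B-b$ for a single $B\in\mathcal M_\omega$. The vector $b$ is much smaller than the distance between the two outputs.

### 3.1 The test operator

Operators that reveal one coordinate at a time, staggered thresholds and random frames are standard tools for oracle lower bounds [4, 11, 15]. Our operator is built from a running maximum, as in Skorokhod's reflection map [14].

For $u\in\mathbb R^n$ define
$$z_l=1-\frac l{4n}-u_l,\qquad z^*=\max_l z_l,\qquad\lambda=\max\{z^*-\tfrac12,0\},$$
$$c_0=0,\qquad c_m=\max\{0,z_1-\lambda,\ldots,z_m-\lambda\},\qquad G_m(u)=c_{m-1}-c_m.$$

**Lemma 3.1** *The map $G:\mathbb R^n\to\mathbb R^n$ has the following properties.*

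(i) *$G_m\le0$, $\|G\|\le\frac12$, and $\langle\Delta G,\Delta u\rangle\ge\frac12\|\Delta G\|^2$.*

(ii) *If $u_j\le1/(8n)$ and $|u_l|\le1/(8n)$ for all $l>j$, then $G_l(u)=0$ for $l>j$, and $G(u)=G(u_1,\ldots,u_j,0,\ldots,0)$.*

(iii) *If $|u_l|\le1/(8n)$ for all $l$, then $G(u)=(-\frac12,0,\ldots,0)$.*

(iv) *If $q_l=1-l/(4n)$ for $l<n$ and $q_n=\frac14$, then $G(q)=(0,\ldots,0,-\frac12)$.*

*Proof* Put $\pi=-G$. Then $\pi_m\ge0$ and $\sum_m\pi_m=c_n=\min\{\max\{z^*,0\},\frac12\}$. This proves the first two assertions of (i).

The number $c_m-z_m+\lambda$ is nonnegative, and it vanishes whenever $\pi_m>0$. For any two arguments we therefore have $\sum_m\Delta\pi_m\,\Delta(c_m-z_m+\lambda)\le0$. Hence
$$\langle\Delta G,\Delta u\rangle=\sum_m\Delta\pi_m\Delta z_m\ge\sum_m\Delta\pi_m\Delta c_m+\Delta\lambda\,\Delta c_n
=\tfrac12\|\Delta\pi\|^2+\tfrac12(\Delta c_n)^2+\Delta\lambda\,\Delta c_n.$$
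Both $\lambda$ and $c_n$ are nondecreasing functions of $z^*$, so the last term is nonnegative. This proves (i).

Under the hypothesis of (ii), we have $z_l\le z_j$ for $l>j$, both for $u$ and for its truncation. This gives (ii). In (iii) we have $z^*=z_1\ge\frac12$, and in (iv) we have $z=(0,\ldots,0,\frac12)$. The stated values follow. ∎

Let $W$ be a frame with $M>n$, let $0\le\eta\le\tau/2$, and write $t_l=t_l(x)=\langle x,e_l\rangle$. With $\xi(t)=\operatorname{sign}(t)\max\{|t|-\eta,0\}$, define on $H$
$$g(x)=\gamma\sum_{l=1}^nG_l(t_1/r,\ldots,t_n/r)\,e_l,\qquad V(x)=\sum_{1\le l<M}\xi(t_l)\,e_{l+1},$$
$$Z(x)=\chi(x)V(x),\qquad\chi(x)=\max\Big\{0,\,1-\frac{\tau}{4\|V(x)\|}\Big\},$$
where $\chi=0$ if $V=0$. The test operator is
$$A_W=4\theta I+F,\qquad F=g-\theta Z.$$
In this subsection we also allow $M=\infty$. Let $P_i$ be the orthogonal projection onto $\operatorname{span}\{e_1,\ldots,e_i\}$.

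**Lemma 3.2**

(i) *$F$ is $(2\gamma/r+\theta)$-Lipschitz. For $h=\|\Delta x\|$,*
$$\langle\Delta F,\Delta x\rangle\ge-\theta h^2,\qquad\|\Delta F\|\le\tfrac12\omega(h)+\theta h.\tag{3.1}$$
*The restriction of $A_W$ to $C$ is strongly monotone and belongs to $\mathcal M_\omega$.*

(ii) *If $i\ge1$ and $|t_l(y)|\le\eta$ for all $l\ge i$, then $F(y)=P_iF(P_iy)$.*

(iii) *If $x\in C$ and $t_n(x)\le r/8$, then $\operatorname{gap}_{A_W}(x)\ge r\omega(r)/80$.*

*Proof* (i) The map $Z=(I-P_{(\tau/4)C})V$ is nonexpansive and $Z(0)=0$. By Lemma 3.1(i) and (2.1), $g$ is monotone and
$$\|\Delta g\|\le\gamma\min\{2h/r,1\}\le\omega(h)/2.$$
This gives the assertions about $F$. For $h\le2$ we have $\omega(h)\ge h\omega(2)/2\ge h\omega(r)/2$, so
$$h\le2\omega(h)/\omega(r),\qquad5\theta h\le\omega(h)/400.\tag{3.2}$$
The assertions about $A_W$ follow from (3.1) and (3.2).

(ii) We have $V(y)=V(P_iy)\in\operatorname{span}\{e_1,\ldots,e_i\}$. The same holds for $g$, by Lemma 3.1(ii) if $i\le n$ and trivially if $i>n$.

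(iii) The point $y=r\sum_{l=1}^n q_le_l$ lies in $C$, and $\|A_Wy-g(y)\|\le5\theta$. By Lemma 3.1(iv),
$$\langle A_Wy,x-y\rangle\ge\frac\gamma2\Big(\frac r4-t_n(x)\Big)-10\theta\ge\Big(\frac1{64}-\frac1{400}\Big)r\omega(r)\ge\frac{r\omega(r)}{80}.\qquad∎$$

### 3.2 The reflection lemma

Attia and Koren [2] shape a function along two nearby trajectories of one particular method. We need a single operator that serves for a large set of possible runs.

Fix a finite $M>n$ and $\sigma\in(0,1]$, and put $\kappa=\min\{1,\sigma/(8M\omega(r))\}$. For $\delta>0$ define
$$p_1=\delta,\qquad p_{l+1}=\kappa\,\omega(p_l),\qquad\rho=\Big(\sum_{l=1}^Mp_l^2\Big)^{1/2}.$$
As $\delta\to0$ we have $\rho\to0$ and $p_l/p_{l+1}\to0$. By (2.1), $p_n\ge\kappa^{k+1}\omega^{[k+1]}(\delta)$. Consequently
$$p_n/\omega^{[k]}(\gamma\delta)\to\infty\qquad(\delta\to0).\tag{3.3}$$

For small $\delta$, define a unit vector, a linear functional and a reflection by
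$$v=\sqrt{1-\rho^2}\,e_0+\sum_{l=1}^M(-1)^lp_le_l,\qquad s(x)=\langle x,v\rangle,\qquad Rx=x-2s(x)v.$$
Let $Y=Y(W)$ be the union of the following *cells*, where $1\le m<M$ and $\varsigma=\pm1$:
$$Y_0=\{y\in C:\ |t_l|\le\delta^2\text{ for }0\le l\le M\},$$
$$Y_m^\varsigma=\{y\in C:\ \varsigma(-1)^mt_m\ge\sigma,\ \ |t_l|\le\delta^2\text{ for }l=0\text{ and for }l>m\}.$$
The reflected frame $RW=(Re_0,\ldots,Re_M)$ satisfies $A_{RW}=RA_WR$ and $Y(RW)=RY$.

**Lemma 3.3** *Let $\delta>0$ be sufficiently small in terms of $\omega,k,M,\sigma$, and let $0\le\eta\le\delta^2$. For every frame $W$ there are a $2\theta$-strongly monotone operator $B\in\mathcal M_\omega$ and a vector $b$ with $\|2b\|=\gamma\delta$ such that*
$$B+b=A_W\ \text{ on }Y,\qquad B-b=A_{RW}\ \text{ on }RY.\tag{3.4}$$
*Moreover,*
$$x\in Y,\quad t_n(x)>r/8,\quad x'\in RY\quad\Longrightarrow\quad\|x-x'\|\ge\sigma p_n.\tag{3.5}$$

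*Proof* All $O$ and $o$ estimates refer to $\delta\to0$. They are uniform in $W$, in $\eta$ and in the points involved. We assume that $\delta^2\le\min\{\tau,\sigma\}/2$ and $p_1\le\cdots\le p_M\le\frac12$.

**Step 1: signs on the cells.** Put $\alpha(y)=\langle F(y)-F(0),v\rangle$. We claim that for $y\in Y_m^\varsigma$,
$$\varsigma s(y)\ge\sigma p_m/2,\qquad0\le\varsigma\alpha(y)\le\omega(r)\,p_{m+1}.\tag{3.6}$$

In $s(y)$, the terms with $1\le l<m$ are $o(p_m)$. Those with $l=0$ or $l>m$ are $O(\delta^2)=o(p_m)$. Thus $\varsigma s(y)=(|t_m|+o(1))p_m$, which proves the first inequality. In the same way,
$$\varsigma\langle-\theta Z(y),v\rangle=\theta\chi(y)\big(|\xi(t_m)|+o(1)\big)p_{m+1}\in\Big[\tfrac14\theta\chi(y)\sigma p_{m+1},\ 2\theta p_{m+1}\Big].\tag{3.7}$$

Write $G_l$ for $G_l(t_1/r,\ldots,t_n/r)$, with $G_l=0$ for $l>n$. By Lemma 3.1(ii), $G_l=0$ for $l>m+1$, and also $G_{m+1}=0$ if $t_m<0$. Since $G_{m+1}\le0$ and $\varsigma(-1)^m=\operatorname{sign}t_m$, we obtain
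$$\varsigma\langle g(y)-g(0),v\rangle=\big(\gamma|G_{m+1}|+o(1)\big)p_{m+1}.\tag{3.8}$$
The upper bound in (3.6) follows from (3.7) and (3.8).

For the lower bound there are two possibilities. If $|t_l|\le\tau$ for $1\le l\le n$, then $g(y)=g(0)$ by Lemma 3.1(iii), and (3.7) suffices. Otherwise $\|V(y)\|\ge\tau/2$, so $\chi(y)\ge\frac12$. The term (3.7) is then at least $\theta\sigma p_{m+1}/8$, which dominates the error in (3.8). This proves (3.6).

**Step 2: folding $RY$ onto $Y$.** On $Y$ we have $|s|\le\rho+\delta^2\le2\rho$, so $\|Ry-y\|\le4\rho$. Distinct cells are at distance at least $\sigma-\delta^2$. For small $\delta$, the sets
$$X_0=Y_0\cup RY_0,\qquad X_m^\varsigma=Y_m^\varsigma\cup RY_m^\varsigma$$
are therefore at mutual distances at least $\sigma/2$.

Define $\psi=0$ on $X_0$ and $\psi=\varsigma|s|-s$ on $X_m^\varsigma$. This function is $2$-Lipschitz on each of these sets, and $|\psi|\le4\rho$. For small $\delta$ it is thus $2$-Lipschitz on their union. Extend it to $H$ by Lemma 2.2, and put
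$$\widetilde F(x)=F(x+\psi(x)v).$$

If $y\in Y_m^\varsigma$ and $x\in\{y,Ry\}$, then $x+\psi(x)v=y$ by (3.6). If $x\in X_0$, then $\|P_Mx\|\le\sqrt M\delta^2+4\rho\le\tau/4$, so $F(x)=F(0)$. Hence
$$\widetilde F(y)=\widetilde F(Ry)=F(y),\qquad y\in Y.\tag{3.9}$$

We have $F=P_MFP_M$ and $\|P_Mv\|=\rho$. Thus $\widetilde F(x)=F(x+\psi(x)P_Mv)$, and the inner map differs from the identity by a $2\rho$-Lipschitz map. With $h=\|\Delta x\|$, Lemma 3.2(i) gives
$$\begin{gathered}
\langle\Delta\widetilde F,\Delta x\rangle\ge-(\theta+O(\rho))h^2,\qquad|\langle\Delta\widetilde F,v\rangle|\le O(\rho)h,\\
\|\Delta\widetilde F\|\le(1+2\rho)\big(\tfrac12\omega(h)+\theta h\big).
\end{gathered}\tag{3.10}$$

**Step 3: the operator $B$.** For $1\le m<M$, let $\beta_m=|\langle\widetilde F-F(0),v\rangle|$ on $X_m^+\cup X_m^-$, and let $\beta_m=0$ on the other sets of Step 2. By (3.6) and (3.9), its values lie in $[0,\omega(r)p_{m+1}]$. By (3.10) and the separation of the sets, it is $O(\rho)$-Lipschitz. Extend it to $H$ with both properties.

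Put
$$f_m(x)=P_{[-1,1]}\Big(\frac{2s(x)}{\sigma p_m}\Big),\qquad b=\langle F(0),v\rangle v=\frac{\gamma\delta}2\,v,$$
$$Bx=4\theta x+\widetilde F(x)-\langle\widetilde F(x),v\rangle v+\sum_{m=1}^{M-1}\beta_m(x)f_m(x)\,v.$$

Let $y\in Y$. By (3.6) and (3.9), the last sum equals $\alpha(y)v$ at $y$ and $-\alpha(y)v$ at $Ry$. This includes $y\in Y_0$, where $\alpha(y)=0$. It follows that $By=A_Wy-b$ and $B(Ry)=RBy$. Since $Rb=-b$, we obtain (3.4).

**Step 4: monotonicity and continuity.** Let $x,x'\in C$ and $h=\|x-x'\|$. Write
$$\Delta(\beta_mf_m)=\beta_m(x)\Delta f_m+f_m(x')\Delta\beta_m.$$
The second term is $O(\rho)h$. The first term times $\Delta s$ is nonnegative, because $\beta_m\ge0$ and $f_m$ is a nondecreasing function of $s$. By (3.10),
$$\langle\Delta B,\Delta x\rangle\ge(3\theta-O(\rho))h^2\ge2\theta h^2.$$

By (2.1) and the choice of $\kappa$,
$$\beta_m(x)|\Delta f_m|\le\omega(r)\,\kappa\,\omega(p_m)\,\frac2\sigma\min\Big\{1,\frac h{p_m}\Big\}\le\frac{\omega(h)}{4M}.$$
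Together with (3.2) and (3.10), this gives
$$\|\Delta B\|\le\Big(\frac12+\frac1{400}+\frac14+O(\rho)\Big)\omega(h)\le\omega(h).$$
Thus $B\in\mathcal M_\omega$.

**Step 5: proof of (3.5).** Since $t_n(x)>r/8>\delta^2$, the point $x$ lies in a cell $Y_m^\varsigma$ with $m\ge n$. If $x'\in RY_m^\varsigma$, then $|s(x)-s(x')|\ge\sigma p_m\ge\sigma p_n$ by (3.6). Otherwise $x'$ lies in another of the sets of Step 2, and $\|x-x'\|\ge\sigma/2\ge\sigma p_n$. ∎

### 3.3 The lower bound

**Theorem 3.4** *Let $H$ be infinite-dimensional, let $\omega$ be a non-Lipschitz modulus, and let $k\ge0$. Let $\Phi$ be a bounded method or a coordinate-free method. If $\Omega_\Phi(\delta)=O(\omega^{[k]}(\delta))$ as $\delta\to0$, then*
$$\operatorname{err}(\Phi)\ge\frac{r\omega(r)}{100},\qquad r=(k+2)^{-1/2}.$$

*Proof* Suppose that $\operatorname{err}(\Phi)<r\omega(r)/100$. For fixed $M$ and $\sigma$, the stability hypothesis and (3.3) imply
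$$\Omega_\Phi(\gamma\delta)<\sigma p_n/10\quad\text{for all sufficiently small }\delta.\tag{3.11}$$

**Case 1: $\Phi$ is coordinate-free.** Run $\Phi$ on the test operator with $M=\infty$ and $\eta=0$. It stops after some number $N$ of evaluations, with output $x=y_{N+1}$. By Lemma 3.2(ii) and induction, $y_i\in\operatorname{span}\{e_1,\ldots,e_{i-1}\}$. By Lemma 3.2(iii), $t_n(x)>r/8$.

Truncate the frame at $M=N+n+1$ and call the result $W$. The run on $A_W$ is the same as before. Let $\sigma$ be the least nonzero number among the $|t_l(y_i)|$. Then the run lies in $Y$ for every small $\delta$.

Since $R$ preserves inner products, the run on $A_{RW}$ is $Ry_1,\ldots,Ry_{N+1}$. By (3.4), $\Phi(B+b)=x$ and $\Phi(B-b)=Rx$. Now (3.5) gives $\Omega_\Phi(\gamma\delta)\ge\sigma p_n$, contrary to (3.11).

**Case 2: $\Phi$ is bounded.** By Markov's inequality there is $N\ge1$ such that, on each $A\in\mathcal M_\omega$, the probability of more than $N$ evaluations is at most $1/60$. Put $M=N+n$ and $K=60(M+1)^2$.

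We choose a decreasing sequence of scales. Let $\sigma_1=1$. Given $\sigma_j$, choose $\delta_j$ so small that Lemma 3.3 and (3.11) hold for $(\sigma,\delta)=(\sigma_j,\delta_j)$ and $\delta_j^2\le\min\{\tau,\sigma_j\}/2$. Set $\sigma_{j+1}=\delta_j^2$. Finally put $\eta=\sigma_{K+1}$.

Let $W$ be a uniformly random frame, independent of the seed, in a subspace whose dimension $d$ satisfies $(d-M)\eta^2\ge60(M+1)^2$. Consider the first $N+1$ points $y_i$ of the run on $A_W$, or all its points if there are fewer. We claim that, with probability at least $59/60$, they all satisfy
$$|t_l(y_i)|\le\eta\qquad\text{for }l=0\text{ and for }l\ge i.\tag{3.12}$$

To see this, consider an auxiliary run $\hat y_1,\hat y_2,\ldots$ in which the $i$-th evaluation is answered by $4\theta\hat y_i+P_iF(P_i\hat y_i)$. The point $\hat y_i$ depends only on the seed and on $e_1,\ldots,e_{i-1}$. By Lemma 2.3(ii) and Chebyshev's inequality, the auxiliary run violates (3.12) with probability at most
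$$\frac{(M+1)^2}{(d-M)\eta^2}\le\frac1{60}.$$
When it satisfies (3.12), Lemma 3.2(ii) shows inductively that its answers are the true values of $A_W$, so the two runs agree. This proves the claim.

There are at most $(M+1)^2$ numbers $|t_l(y_i)|$, and the $K$ intervals $(\sigma_{j+1},\sigma_j)$ are disjoint. Hence there is a fixed $j\le K$ whose interval contains one of these numbers with probability at most $1/60$. From now on take $\sigma=\sigma_j$ and $\delta=\delta_j$. Note that $\eta\le\delta^2$.

With probability at least $19/20$, three things hold: the run uses at most $N$ evaluations, it satisfies (3.12), and each $|t_l(y_i)|$ is either at most $\delta^2$ or at least $\sigma$. On this event the whole run on $A_W$ lies in $Y(W)$.

The vector $v$ has fixed coordinates in the frame $W$, so $RW$ is obtained from $W$ by a fixed orthogonal matrix. By Lemma 2.3(i), the run on $A_{RW}$ lies in $Y(RW)=RY(W)$ with probability at least $19/20$.

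By Lemma 3.2(iii) and Markov's inequality, $t_n(\Phi(A_W))>r/8$ with probability at least $1/5$. This event and the two preceding ones occur together with probability at least $1/10$. By Fubini's theorem we can fix $W$ so that they occur together for a set of seeds of probability at least $1/10$.

Take $B$ and $b$ from Lemma 3.3 for this frame. They do not depend on the seed. For each seed in the set just found, (3.4) gives
$$\Phi(B+b)=\Phi(A_W),\qquad\Phi(B-b)=\Phi(A_{RW}).$$
By (3.5), $\Omega_\Phi(\gamma\delta)\ge\sigma p_n/10$. This contradicts (3.11). ∎

For coordinate-free algorithms, convergence alone forces a loss of stability. No uniform rate is needed.

**Corollary 3.5** *Let $H$ and $\omega$ be as in Theorem 3.4. Let $\Phi_1,\Phi_2,\ldots$ be coordinate-free methods such that $\Phi_i(A)$ converges weakly to the solution for every Lipschitz, strongly monotone $A\in\mathcal M_\omega$. Then, for each $k$, the estimate $\Omega_{\Phi_i}(\delta)=O(\omega^{[k]}(\delta))$ fails for all sufficiently large $i$.*

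*Proof* Let $A$ be the test operator of Case 1. By Lemmas 2.1 and 3.2(iii), its solution has $t_n>r/8$. Hence $t_n(\Phi_i(A))>r/8$ for large $i$. This was the only consequence of accuracy used in Case 1. ∎

*Remark 3.6* The operators $B$ that witness the instability are $2\theta$-strongly monotone, and $\theta$ depends only on $\omega$ and $k$. The exact solutions for $B+b$ and $B-b$ differ by at most $\|b\|/\theta$. The loss of stability is therefore caused by the method and not by the problem.

### 3.4 A matching method

The lower bound is attained, up to an absolute constant, by the averaged extragradient method with a constant step. The accuracy estimate below is Nemirovski's argument [12], written for a general modulus.

**Algorithm 3.1**

1. Put $m=\lfloor k/2\rfloor+1$, $\lambda=r/\omega(r)$ and $x_1=0$.
2. For $i=1,\ldots,m$, compute $y_i=P_C(x_i-\lambda Ax_i)$ and $x_{i+1}=P_C(x_i-\lambda Ay_i)$.
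3. Return $(y_1+\cdots+y_m)/m$.

**Theorem 3.7** *For every modulus $\omega$ and every $k\ge0$, Algorithm 3.1 is a bounded, coordinate-free method $\Phi$ with*
$$\operatorname{err}(\Phi)\le2r\omega(r),\qquad\Omega_\Phi(\delta)=O(\omega^{[k]}(\delta)).$$

*Proof* The method uses $2m$ evaluations. It is coordinate-free because $P_Cx=x/\max\{1,\|x\|\}$.

For $u\in C$, the characterization of the projection gives
$$2\lambda\langle Ay_i,x_{i+1}-u\rangle\le\|x_i-u\|^2-\|x_{i+1}-u\|^2-\|x_i-x_{i+1}\|^2,$$
$$2\lambda\langle Ax_i,y_i-x_{i+1}\rangle\le\|x_i-x_{i+1}\|^2-\|x_i-y_i\|^2-\|y_i-x_{i+1}\|^2.$$
Adding these inequalities and using Young's inequality, we get
$$2\lambda\langle Ay_i,y_i-u\rangle\le\|x_i-u\|^2-\|x_{i+1}-u\|^2+\lambda^2\|Ay_i-Ax_i\|^2-\|x_i-y_i\|^2.$$
By (2.1), $\lambda\omega(h)\le\max\{r,h\}$, so the last two terms together are at most $r^2$. Now use monotonicity and average over $i$. Since $1/m\le3r^2$,
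$$2\lambda\langle Au,\Phi(A)-u\rangle\le1/m+r^2\le4r^2.$$
This proves the error bound.

Next let $\|b\|\le\delta\le1$. Let $d_1,d_2,d_3,\ldots$ be the distances between the corresponding points $x_1,y_1,x_2,\ldots$ of the runs on $A$ and $A+b$, and put $d_0=0$. Then $d_1=0$ and
$$d_{j+1}\le\max\{d_j,d_{j-1}\}+\lambda\big(\omega(d_j)+\delta\big).$$
By (2.1), $\omega^{[j]}(\delta)=O(\omega^{[j+1]}(\delta))$. Induction and (2.1) now give $d_j=O(\omega^{[j-2]}(\delta))$ for $j\ge2$, uniformly in $A$. The output involves only the points with $j\le2m$, and $2m-2\le k$. ∎

For $\omega(h)=Lh$, Theorem 3.7 gives Lipschitz stability at every accuracy. For Hölder operators we obtain the following.

**Corollary 3.8** *Let $H$ be infinite-dimensional, let $\omega(h)=h^\nu$ with $0<\nu<1$, and let $\varepsilon>0$. Let $a(\varepsilon)$ be the supremum of the exponents $a\in(0,1]$ for which some bounded or coordinate-free method has $\operatorname{err}(\Phi)\le\varepsilon$ and $\Omega_\Phi(\delta)=O(\delta^a)$. Then*
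$$(100\varepsilon)^{-2/(1+\nu)}-3\ \le\ \frac{\log a(\varepsilon)}{\log\nu}\ \le\ (\varepsilon/2)^{-2/(1+\nu)}.$$

*Proof* Here $\omega^{[k]}(\delta)=\delta^{\nu^k}$. Given an admissible exponent $a$, apply Theorem 3.4 with $k=\lceil\log a/\log\nu\rceil$. It gives $k+2\ge(100\varepsilon)^{-2/(1+\nu)}$, and the first inequality follows. For the second, apply Theorem 3.7 with $k=\lfloor(\varepsilon/2)^{-2/(1+\nu)}\rfloor$. ∎

## 4 An example

Theorem 3.4 fails in finite dimension. It also fails in infinite dimension if the method may use both a basis and a finite but unbounded number of evaluations. One construction shows both facts.

**Theorem 4.1** *For every modulus $\omega$ and every $\varepsilon\in(0,1]$ there is a deterministic method $\Phi$ with*
$$\operatorname{err}(\Phi)\le11\varepsilon,\qquad\Omega_\Phi(\delta)\le24\delta/\varepsilon.$$
*If $\dim H<\infty$, this method is bounded.*

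*Proof* Evaluate $a=A(0)$. The operator $A^\circ=A-a$ does not change when a constant is added to $A$. It therefore suffices to construct an output that is Lipschitz in $a$ for fixed $A^\circ$.

For $u\in H$, let $A_u=A^\circ+u+\varepsilon I$ and let $J(u)$ solve VI$(A_u,C)$. By Lemma 2.1, $J$ is $1/\varepsilon$-Lipschitz. Testing the gap at $(x+J(u))/2$ gives
$$\operatorname{gap}_{A_u}(x)\ge\tfrac\varepsilon4\|x-J(u)\|^2.\tag{4.1}$$
Apply Theorem 3.7 with the modulus $\omega(h)+\varepsilon h$. It shows that any prescribed positive gap for $A_u$ can be reached with a number of evaluations independent of $A$ and $u$.

Fix an orthonormal basis of $H$. Let $E_m$ be the span of its first $m$ vectors, with $E_m=H$ if $m\ge\dim H$. Let $Q_m$ be the projection onto $E_m$, and $Q_0=0$. For $m\ge1$, choose a smooth probability density $\varphi_m$ on $E_m$ supported in the ball of radius $2^{-m}\varepsilon$, and put
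$$\zeta_m=\min\{2^{-m},1/\|\nabla\varphi_m\|_{L^1}\}.$$

Partition $E_m$ into congruent cubes of diameter at most $\varepsilon\zeta_m/2$. For $u$ in the cube with centre $u^*$, let $x_m(u)$ be the point computed for $A_{u^*}$ with gap at most $\varepsilon\zeta_m^2/16$. By (4.1), $\|x_m(u)-J(u)\|\le\zeta_m$.

Put $J_m=\varphi_m*x_m$ on $E_m$. Each value of $J_m$ is a convex combination of computed points, and their number is bounded in terms of $m$ and $\varepsilon$. From $J_m=\varphi_m*J+\varphi_m*(x_m-J)$ we see that $D_m=J_m-J$ satisfies
$$\|D_m\|\le2^{1-m},\qquad\operatorname{Lip}D_m\le2/\varepsilon+1\quad\text{on }E_m.\tag{4.2}$$

Let $\ell_m(a)=\|a-Q_ma\|/\varepsilon$, and define
$$Ta=\sum_{l\ge1}P_{[0,1]}\big(\ell_{l-1}(a)-2\big)\,(Q_l-Q_{l-1})a.$$
Then $\|Ta-a\|\le3\varepsilon$. If $\|a-a'\|\le\varepsilon$, the scalar multipliers for $a$ and $a'$ differ by at most $\|a-a'\|/\varepsilon$. They differ only where $\ell_{l-1}(a)\le4$, and these coordinates of $a$ have total norm at most $4\varepsilon$. Thus $T$ is $5$-Lipschitz locally, and hence globally.

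Put $c_0=0$, $c_m=P_{[0,1]}(2-\ell_m(a))$ for $m\ge1$, and $w_m(a)=c_m-c_{m-1}$. These weights are nonnegative, sum to one, and are each $2/\varepsilon$-Lipschitz. Only finitely many are nonzero, and $w_m(a)>0$ implies $Ta\in E_m$. The method returns
$$\Phi(A)=\sum_{m:\,w_m(a)>0}w_m(a)J_m(Ta)=J(Ta)+\sum_{m\ge1}w_m(a)D_m(Q_mTa).$$

The first expression uses finitely many evaluations. If $\dim H<\infty$, then $w_m=0$ for $m>\dim H$, so the method is bounded. By the second expression and (4.2), the output is Lipschitz in $a$ with constant at most
$$\frac5\varepsilon+5\Big(\frac2\varepsilon+1\Big)+\frac2\varepsilon\sum_{m\ge1}2^{1-m}\le\frac{24}\varepsilon.$$

Finally, $\Phi(A)$ is a convex combination of points having gap at most $\varepsilon$ for operators $A_{u^*}$ with $\|u^*-a\|\le4\varepsilon$. Such an operator differs from $A$ by at most $5\varepsilon$ on $C$. Each of these points therefore has gap at most $11\varepsilon$ for $A$. By convexity, so does $\Phi(A)$. ∎

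## 5 Final remarks

The convergence theorems of [13] cannot be supplemented by a stability estimate of any fixed order $\omega^{[k]}$ that holds for all iterates, uniformly on $\mathcal M_\omega$, when $\omega$ is non-Lipschitz and $H$ is infinite-dimensional. This remains true if the constant may depend on the iteration number. By Corollary 3.5, no convergent coordinate-free change of the line search, the anchoring or the extrapolation removes the obstruction. Theorems 3.4 and 3.7 determine, within a factor of 200, the accuracy that each order of stability permits.

Our lower bound is a worst-case statement as $\delta\to0$, and the witnessing operator depends on $\delta$. It does not exclude good stability at one prescribed perturbation size, if the number of evaluations may depend on that size. For bounded methods, the proof produces only a sparse sequence of very small perturbations.

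Two questions remain open. The first is whether a single operator can witness the lower bound for a given method. The second is how many evaluations are needed in dimension $d$ to obtain a Lipschitz constant independent of $d$.
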